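\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\He}{He}

\begin{document}
\title{Noise-free samples from unlinked linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unlinked linear model one observes $n$ covariate vectors and, separately, $n$ noisy responses. Recent work uses such data to estimate the distribution of the latent linear predictor. We ask how many noise-free observations of this predictor can be manufactured from the data, if no test should be able to tell them from a genuine i.i.d.\ sample. We answer the question for every known noise density and for unknown light-tailed designs in which one active covariate is smooth. Any number $N=o(n)$ of observations can be produced, however singular the model. As a by-product, the deconvolution least squares estimator attains the parametric Wasserstein rate without the eigenvalue condition required so far. A number of observations proportional to $n$ can be produced if and only if the regression vector is identifiable. We determine the critical proportion exactly, in terms of the tangent cone of the model, and construct a resampling scheme that approaches it without knowledge of the design. Counterexamples show that even $n^{\kappa}$ observations, for arbitrarily small $\kappa>0$, can be out of reach when the design has only finitely many derivatives or has heavier tails.
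\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
In unlinked regression, covariates and responses come in two separate files, and the regression function has to be learned from the two marginal distributions. The monotone case is closely tied to deconvolution and inherits its slow rates \citep{RW,BDoD}. For the linear model, Azadkia and Balabdaoui \cite{AB} introduced the deconvolution least squares estimator (DLSE) and proved its asymptotic normality in the regular identifiable case. Identifiability often fails \citep{BSS}. Recent work treats the addition of a small linked sample \citep{BC} and the detection of a hidden linear link \citep{GWX}.

Our starting point is the paper of Balabdaoui, Di Noia and Durot \cite{BDD}, whose target is the distribution $\mu_0$ of the latent predictor $Z=\beta_0^\top X$. Without covariates and with Gaussian noise, the minimax rates for this target are logarithmic \citep{Fan,DM}. They show that the empirical distribution of the pseudo-observations $\widehat\beta_n^\top X_1,\dots,\widehat\beta_n^\top X_n$, with $\widehat\beta_n$ the DLSE, converges to $\mu_0$ at the rate $n^{-1/2}$ in the Wasserstein distance. Their theorem requires the Hessian of the population criterion to be nonsingular at every compatible regression vector. This forces the set of such vectors to be finite, and excludes for instance centred Gaussian designs in dimension two or more. They also feed the pseudo-observations to a kernel density estimator. For $s$ derivatives they obtain the rate $n^{-s/(2s+4)}$, which is slower than the rate for direct observations, and they leave optimality open.

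The pseudo-observations thus stand in for a noise-free sample, and each use of them needs its own analysis. We ask whether the substitution can be made exact. \emph{For which $N$ can the unlinked data be transformed into $N$ variables whose joint law is within $o(1)$ of $\mu_0^{\otimes N}$ in total variation?} Every estimator, test or confidence set for direct observations could be applied to such variables with its usual guarantees. To our knowledge the question has not been considered.

Under a tail condition and a smoothness condition on one covariate, we obtain the following answer.
\begin{enumerate}[label=(\roman*)]
\item Every $N=o(n)$ is possible, with no condition on the Hessian or on identifiability. The same argument removes the eigenvalue condition from the Wasserstein bound of \cite{BDD}.
\item $N=\lfloor cn\rfloor$ is possible for $c<c^*$ and impossible for $c>c^*$, for an explicit constant $c^*$. The procedure knows neither the design nor the type of singularity.
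\item $c^*>0$ if and only if $\beta_0$ is identifiable. Identifiability therefore decides whether $\mu_0$ can be sampled at a linear rate, although it plays no role in the rate at which $\mu_0$ can be estimated.
\end{enumerate}

Several of our tools have a history. The question is one of deficiency in the sense of Le Cam \cite{LeCam}, and it is related in spirit to sampling correctors \citep{CGR} and sample amplification \citep{Axelrod}. Our upper bound on $c$ is an asymptotic form of the comparison of linear normal experiments \citep{HT}. Applying the Hilbert basis theorem to differences of moments is an idea of Belkin and Sinha \cite{BS}. Putting a singular likelihood in monomial form by resolution of singularities is due to Watanabe \cite{Wat}, and tangent cones of singular models are used by Drton \cite{Drton}. Our densities need not be analytic in the parameter, so we resolve the moment polynomials and then transfer the monomial form to the densities. Finally, our resampling step is a variant of rejective sampling in surveys \citep{Fuller}.

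\subsection{The setting}
Let $X=(X^{(1)},\dots,X^{(d)})^\top$ have an unknown law $P$, called the design, and let
\[
Y=\beta_0^\top X+\epsilon .
\]
The noise $\epsilon$ is independent of $X$ and has a known Lebesgue density $f_\epsilon$, with distribution function $F^\epsilon$. Nothing else is assumed about it. We observe i.i.d.\ copies $X_1,\dots,X_n$ of $X$ and, independently of them, i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y$. The laws of $Z=\beta_0^\top X$ and $Y$ are $\mu_0$ and $\nu_0$, and
\[
\cB_0=\{\beta\in\RR^d:\ \beta^\top X\sim\mu_0\}.
\]
The vector $\beta_0$ is \emph{identifiable} if $\cB_0=\{\beta_0\}$.

Call the covariate $X^{(j)}$ \emph{smooth} if, given the other covariates $X^{(-j)}$, it has a positive density $v\mapsto p(v\mid X^{(-j)})$ of class $C^\infty$, and each of the scores
\[
\sigma_k(X)=(\partial_v^kp/p)(X^{(j)}\mid X^{(-j)}),\qquad k\ge1,
\]
has finite moments of all orders. Examples are the coordinates of a nondegenerate Gaussian vector, a logistic variable independent of the other covariates, and any covariate to which an independent Gaussian variable has been added. Except in Proposition~\ref{prop}, we assume the following.
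\begin{enumerate}[label=(A\arabic*)]
\item $\EE XX^\top$ is invertible, all moments of $X$ are finite, and Carleman's condition $\sum_k(\EE\|X\|^{2k})^{-1/(2k)}=\infty$ holds.
\item $\cB_0$ is contained in the open set $\cR$ of vectors that have a nonzero coefficient on at least one smooth covariate.
\end{enumerate}
An exponential moment suffices for Carleman's condition. The remaining covariates may be discrete and arbitrarily dependent. If all covariates are smooth, (A2) only says that $\beta_0\neq0$.

A \emph{generator} of size $N=N_n$ is a sequence of randomized maps from the data to $\RR^N$. A generator that ignores the data and samples from $\mu_0$ is perfect at one parameter value. As in the theory of efficient estimation, we therefore require stability under perturbations that the data cannot rule out. A \emph{local alternative} is a sequence $(P_n,\beta_n)$ such that
\begin{itemize}
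\item $dP_n=(1+g/\sqrt n)\,dP$ for a bounded function $g$ with $\int g\,dP=0$;
\item the law $\nu_n$ of the response under $(P_n,\beta_n)$ is within $O(n^{-1/2})$ of $\nu_0$ in Hellinger distance.
\end{itemize}
The constant sequence $(P,\beta_0)$ is one of them. Let $\mu_n$ be the law of $\beta_n^\top X$ under $P_n$. We do not assume that $\mu_n$ is close to $\mu_0$, or $\beta_n$ to $\beta_0$. A generator is \emph{regular} at $(P,\beta_0)$ if, along every local alternative,
\[
\TV\big(\text{law of the output},\ \mu_n^{\otimes N}\big)\to0 .
\]

\subsection{Notation}
We write $\TV$ for the total variation distance, $W_1$ for the Wasserstein distance of order one, and $H$ for the $L^2$ distance between square roots of densities. Thus $\TV\le H\le\sqrt{2\TV}$ and $\TV(\mu^{\otimes N},\mu'^{\otimes N})\le\sqrt N H(\mu,\mu')$. Matrices carry the operator norm, and $L_0^2$ denotes the functions in $L^2$ with mean zero.

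Under $P$, let $\mu_\beta$ be the law of $\beta^\top X$, and let $\nu_\beta$ and $G_\beta$ be the law and the distribution function of $\beta^\top X+\epsilon$. Put $G_0=G_{\beta_0}$. As in \cite{BDD}, $\mu_\beta^*$ is the empirical distribution of $\beta^\top X_1,\dots,\beta^\top X_n$, $F_n^Y$ is the empirical distribution function of the responses, and
\[
\DD_n(\beta)=\int\Big(F_n^Y(y)-\int F^\epsilon(y-z)\,d\mu^*_\beta(z)\Big)^2dF_n^Y(y),\qquad
\cD(\beta)=\int(G_\beta-G_0)^2\,dG_0 .
\]
A DLSE is any measurable $\widehat\beta_n$ with $\DD_n(\widehat\beta_n)\le\inf_{\RR^d}\DD_n+1/n$.

By Lemma~\ref{lem:smooth} below, $\mu_\beta$ has a positive density $f_\beta$ for $\beta\in\cR$. Put $f_0=f_{\beta_0}$. For a law $\mu$ with density $f$, set
\[
\Phi(\mu)=2\big(\sqrt{f/f_0}-1\big)\in L^2(\mu_0),\qquad \Phi_\beta=\Phi(\mu_\beta).
\]
Then $\|\Phi(\mu)-\Phi(\mu')\|=2H(\mu,\mu')$ and
\begin{equation}\label{eq:Phi}
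f-f_0=\big(\Phi(\mu)+\Phi(\mu)^2/4\big)f_0 .
\end{equation}
The \emph{tangent cone} $T$ is the set of all limits in $L^2(\mu_0)$ of sequences $\Phi_{\beta_l}/t_l$ with $\beta_l\in\cR$ and $t_l\downarrow0$. Its linear span is $S$. By \eqref{eq:Phi}, $S\subset L^2_0(\mu_0)$. Finally, we use the conditional expectations
\[
Ah(y)=\EE[h(Z)\mid Z+\epsilon=y],\qquad \Pi_\beta g(z)=\EE[g(X)\mid\beta^\top X=z].
\]
The operator $A:L_0^2(\mu_0)\to L_0^2(\nu_0)$ is a contraction, with adjoint $A^*b(z)=\EE b(z+\epsilon)$.

\subsection{Organization of the paper}
Section~\ref{sec:main} states the results, describes the generators and draws consequences for inference. Section~\ref{sec:ex} computes $c^*$ in two families of models. Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}
\subsection{Sublinear samples and the parametric rate}
\begin{theorem}\label{thm:one}
Under (A1) and (A2), the following statements hold.
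\begin{enumerate}
\item Every DLSE satisfies
\[
H(\mu_{\widehat\beta_n},\mu_0)=O_\PP(n^{-1/2})\quad\text{and}\quad W_1(\mu^*_{\widehat\beta_n},\mu_0)=O_\PP(n^{-1/2}).
\]
\item Let $\widetilde\beta$ be a DLSE computed from the first halves of the two samples. If $N=o(n)$, the generator with output $\widetilde\beta^\top X_{n-N+1},\dots,\widetilde\beta^\top X_n$ is regular at $(P,\beta_0)$.
\end{enumerate}
\end{theorem}

The first claim does not use the independence of the two samples. Compared with Theorem~2 of \cite{BDD}, it asks more of the tails and the smoothness of the design. In exchange it needs no eigenvalue condition and no regularity of the noise density, and $\cB_0$ may be infinite and singular.

\subsection{The exchange rate between unlinked and noise-free observations}
Define
\begin{equation}\label{eq:cstar}
c^*=\begin{cases}
\inf\big\{\dist(h,S)^2+\|Ah\|^2:\ h\in L_0^2(\mu_0),\ \|h\|=1\big\}&\text{if }\cB_0=\{\beta_0\},\\[2pt]
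0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:two}
Under (A1) and (A2), the following statements hold.
\begin{enumerate}
\item If $\beta_0$ is identifiable, then $1\le\dim S<\infty$ and $0<a/3\le c^*\le a\le1$, where $a=\min\{\|As\|^2:s\in S,\ \|s\|=1\}$.
\item Every generator that is regular at $(P,\beta_0)$ has $\limsup N/n\le c^*$.
\item For $0<c<c'<1$ there is a generator of size $\lfloor cn\rfloor$, depending only on $c$, $c'$ and $F^\epsilon$, which is regular at every $(P,\beta_0)$ that satisfies (A1), (A2) and $c^*\ge c'$.
\end{enumerate}
\end{theorem}

Thus $c^*$ is the supremum of the attainable proportions. Informally, the responses carry information $\|Ah\|^2$ about a perturbation $h$ of $\mu_0$. The covariates carry information $\dist(h,S)^2$, because the part of $h$ that lies in $S$ can be caused by a change of $\beta$, which they do not see. When there are two compatible vectors, a small perturbation of the design can separate their latent laws at high frequencies, and the responses do not reveal which vector is the right one.

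If $\beta_0$ is identifiable and the eigenvalue condition of \cite{BDD} holds, $S$ is spanned by the $d$ ordinary scores $\partial_{\beta_j}\log f_\beta$ at $\beta_0$. In general it also involves higher derivatives, as Section~\ref{sec:ex} shows.

We now describe the generator of the third claim. When $N$ is of order $n$, the error in $\widetilde\beta$ makes the averages of the pseudo-observations too variable. We correct this by selecting a subsample whose averages are tied to a better estimate.

Fix $c<c_1<c_2<c'$ and put $N=\lfloor cn\rfloor$ and $\delta=1-c_1/c_2$. Note that $0<\delta<1-c_1$. Split both samples into three blocks of sizes
\[
n_1=\lfloor\sqrt n\rfloor,\qquad n_2=\lfloor(1-c/c_1)n\rfloor,\qquad n_3=n-n_1-n_2,
\]
so that $N/n_3\to c_1$. Let $y_1,y_2,\dots$ enumerate the rationals and set
\[
b^{(k)}(y)=(\one\{y\le y_j\})_{j\le k},\qquad \phi^{(k)}(z)=\EE b^{(k)}(z+\epsilon)=(F^\epsilon(y_j-z))_{j\le k}.
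\]
Let $\ell_n\to\infty$ be the slowly growing sequence fixed after Lemma~\ref{lem:resample}.

\medskip\noindent\textbf{Step 1 (tuning).} All empirical quantities in this step use block 1. Let $\check\beta$ be a DLSE and let $\widehat\Sigma_k$ be the covariance matrix of $\phi^{(k)}$ under $\mu^*_{\check\beta}$. Take the largest $k\le\ell_n$ with $\widehat\Sigma_k\succeq I/\ell_n$, and put $\phi=\widehat\Sigma_k^{-1/2}\phi^{(k)}$ and $b=\widehat\Sigma_k^{-1/2}b^{(k)}$. Both are bounded in norm by $\ell_n$. Let $\Psi$ be the empirical covariance matrix of $b(Y)$, and $r=n_1^{-1/4}$. Choose measurably a $k\times k$ matrix $B$ that minimizes
\[
\bias(B)=\sup_{\beta:\ \DD_{n_1}(\beta)<r^2}\ \frac1r\Big\|(I-B)\int\phi\,d(\mu_\beta^*-\mu^*_{\check\beta})\Big\|
\]
over the compact set on which
\begin{equation}\label{eq:V}
V(B):=(I-B)(I-B)^\top+B\Psi B^\top\preceq I/c_2 .
\end{equation}
If one of these choices is impossible, output zeros.

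\medskip\noindent\textbf{Step 2 (pseudo-observations).} Let $\widetilde\beta$ be a DLSE computed from block 2. Let $W_1,\dots,W_{n_3}$ be the values of $\widetilde\beta^\top X_i$ in block 3.

\medskip\noindent\textbf{Step 3 (selection).} Let $\bar\phi$ be the average of the $\phi(W_i)$, and $\bar b$ the average of $b(Y_i)$ over block 3. Draw $\zeta\sim\mathcal N(0,c_1(I/c_2-V(B)))$ and put
\[
\theta=\bar\phi+B(\bar b-\bar\phi)+\zeta/\sqrt N .
\]
For an ordered $N$-tuple $J$ of distinct indices, let $\bar\phi_J$ be the average of $\phi(W_i)$ over $i\in J$. Output $(W_i)_{i\in J}$, where $J$ is drawn with probability proportional to
\[
\exp\Big(-\frac{N\|\bar\phi_J-\theta\|^2}{2\delta}+\frac{N\|\bar\phi_J-\bar\phi\|^2}{2(1-c_1)}\Big).
\]

The construction is asymptotic. We do not make $\ell_n$ explicit, and we make no claim about small samples or about the boundary case $c=c^*$.

\subsection{Inference from the generated sample}
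Let $\widetilde Z_1,\dots,\widetilde Z_N$ be the output of a regular generator, with $N\to\infty$. Every event has the same probability, up to $o(1)$, as for an i.i.d.\ sample from $\mu_0$. In particular, the Kolmogorov--Smirnov band for the distribution function of $Z$ has its nominal asymptotic level.

Since $f_0$ has bounded derivatives of all orders (Lemma~\ref{lem:smooth}), a density estimator with a compactly supported Lipschitz kernel of order $s$ and the usual bandwidth has sup-norm error $O_\PP((\log N/N)^{s/(2s+1)})$ \citep{GG}. If $f_\epsilon$ is bounded, then
\[
\sum_i\widetilde Z_if_\epsilon(y_0-\widetilde Z_i)\Big/\sum_if_\epsilon(y_0-\widetilde Z_i)
\]
is a $\sqrt N$-consistent, asymptotically normal estimator of $\EE(Z\mid Y=y_0)$. One can always take $N=\lfloor n/\log\log n\rfloor$, and $N\asymp n$ under identifiability. The corresponding rates in \cite{BDD}, under the assumptions made there, are $n^{-s/(2s+4)}$ and $n^{-1/4}$.

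\subsection{The role of the assumptions}
No finite degree of smoothness can replace (A2), and no stretched exponential moment can replace Carleman's condition.

\begin{proposition}\label{prop}
Let $d=2$, $\beta_0=(1,0)^\top$ and $\epsilon\sim\mathcal N(0,1)$.
\begin{enumerate}
\item For every integer $q\ge1$ and every $\kappa>0$, there is a design with a positive $C^q$ density, satisfying (A1), at which no generator of size $\lfloor n^\kappa\rfloor$ is regular.
\item For every $\gamma\in(0,1)$, there is a design with two smooth covariates and $\EE\exp(\|X\|^\gamma/4)<\infty$ at which no generator of size $\lfloor n^\kappa\rfloor$ is regular, for any $\kappa>0$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:ex}
In this section the noise and $\mu_0$ are Gaussian, and $R^2=\Var Z/\Var Y$. Let $\He_j$ be the $j$th Hermite polynomial in the standardized predictor. Mehler's formula gives $A^*A\He_j=R^{2j}\He_j$. If $\beta_0$ is identifiable and $S$ is spanned by Hermite polynomials, the quadratic form in \eqref{eq:cstar} is therefore diagonal, and $c^*=R^{2k}$ with $k$ the largest degree that occurs in $S$.

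\medskip\noindent\textbf{Example 1.} Let $X\sim\mathcal N(m,I)$ with $d\ge2$ and $\beta_0\ne0$, so that $\mu_\beta=\mathcal N(\beta^\top m,\|\beta\|^2)$. Both assumptions hold. The vector $\beta_0$ is identifiable exactly when $m\neq0$ and $\beta_0$ is parallel to $m$. In that case the Hessian of $\cD$ is singular, $T$ is a half-plane in the span of $\He_1$ and $\He_2$, and $c^*=R^4$. In all other cases $c^*=0$.

The simulation settings (a) and (b) of \cite{BDD} have $m=0$. The eigenvalue condition fails there, and Theorem~\ref{thm:one} accounts for the rate $n^{-1/2}$ that was observed. The Gamma designs in their settings (c) and (d) do not satisfy (A2).

\medskip\noindent\textbf{Example 2.} Let $X=(1+\xi_1,1+\xi_2,\xi_3)^\top$ and $\beta_0=(1,0,0)^\top$. Here the $\xi_i$ are independent, $\xi_1$ is standard normal, and $\xi_2,\xi_3$ share a bounded symmetric law with variance one and cumulants $\kappa_j$. Let $k>2$ be the first index with $\kappa_k\ne0$. It is even, and equals $4$ for random signs. The cumulants of $\mu_\beta$ are
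\[
\beta_1+\beta_2,\qquad\|\beta\|^2,\qquad\kappa_j(\beta_2^j+\beta_3^j)\quad(j\ge3),
\]
so $\beta_0$ is identifiable and (A2) holds.

By \eqref{eq:mom} below, if $\Phi_{\beta_l}/t_l\to s$, then $\langle s,\He_j\rangle$ is the limit of the increment of the $j$th cumulant divided by $t_l$. For $j>k$ this increment is negligible compared with the $k$th one. Hence $S$ lies in the span of $\He_1,\He_2,\He_k$. Varying $\beta_1$ and $\beta_2$ produces the first two directions. Letting $\beta_3\to0$ with mean and variance held fixed produces the third. Therefore $c^*=R^{2k}$. Without the third covariate, whose coefficient is zero, the same computation gives $c^*=R^4$.

\section{Proofs}\label{sec:proofs}
\subsection{Preparatory lemmas}
The first lemma compares the two criteria. Let
\[
\eta_n=\|F_n^Y-G_0\|_\infty+\sup_{\beta\in\RR^d,\,z\in\RR}\big|(\mu_\beta^*-\mu_\beta)((-\infty,z])\big| .
\]
\begin{lemma}\label{lem:crit}
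For all $\beta\in\RR^d$,
\[
\sqrt{\cD(\beta)}\le\sqrt{\DD_n(\beta)}+5\eta_n\quad\text{and}\quad\sqrt{\DD_n(\beta)}\le H(\mu_\beta,\mu_0)+\eta_n .
\]
Along any local alternative, the quantity $\eta_m$ computed from a block of size $m\le n$ is $O_\PP(m^{-1/2})$.
\end{lemma}

The next two lemmas record what the assumptions give directly.
\begin{lemma}\label{lem:carl}
Polynomials are dense in $L^2(\mu_0)$, and $A$ is injective. If $\cD(\beta_l)\to0$, then $(\beta_l)$ is bounded and its limit points lie in $\cB_0$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item For $\beta\in\cR$, $\mu_\beta$ has a positive density with bounded derivatives of all orders. The map $\beta\mapsto\Phi_\beta$ is $C^\infty$ from $\cR$ to $L^2(\mu_0)$.
\item Let $g$ be bounded with $\int g\,dP=0$, and let $\mu_{n,\beta}$ be the law of $\beta^\top X$ under $(1+g/\sqrt n)P$. Then $\sqrt n(\Phi(\mu_{n,\beta})-\Phi_\beta)\to\Pi_{\beta_0}g$ in $L^2(\mu_0)$ as $(n,\beta)\to(\infty,\beta_0)$.
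\end{enumerate}
\end{lemma}

The following lemma takes the place of the eigenvalue condition.
\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item There is $C$ such that $H(\mu_\beta,\mu_0)\le C\sqrt{\cD(\beta)}$ for all $\beta\in\RR^d$.
\item $\dist(\Phi_\beta,T)=o(\|\Phi_\beta\|)$ as $\cD(\beta)\to0$.
\item For every $s\in T$ there are vectors $\beta(t)$ with $\Phi_{\beta(t)}/t\to s$ as $t\downarrow0$.
\item If $\cB_0$ is finite, then $\dim S<\infty$.
\end{enumerate}
\end{lemma}

The last lemma analyses Step 3 on its own. Call $(\phi,b,B,\Psi,\mu',\nu)$ an \emph{input of level $\ell$} if $\phi,b:\RR\to\RR^k$ are Borel functions with $k\le\ell$ and $\|\phi\|,\|b\|\le\ell$ everywhere, the matrices $B$ and $\Psi\succeq0$ satisfy \eqref{eq:V}, and $\mu',\nu$ are laws on $\RR$ with
\[
\|\Cov_{\mu'}\phi-I\|+\|\Cov_\nu b-\Psi\|\le n^{-1/5},\qquad \|v\|\le\frac{\ell}{\sqrt n},\quad\text{where } v=\int\phi\,d\mu'-\int b\,d\nu .
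\]
For large $n$ we can then define a probability measure $\mu''$ by
\begin{equation}\label{eq:tilt}
d\mu''=\Big(1-(Bv)^\top\big(\phi-\textstyle\int\phi\,d\mu'\big)\Big)d\mu' .
\end{equation}
\begin{lemma}\label{lem:resample}
Run Step 3 on independent variables $W_i\sim\mu'$ and $Y_i\sim\nu$, $i\le n_3$. Let $e_n(\ell)$ be the supremum, over all inputs of level $\ell$, of the total variation distance between the law of the output and $\mu''^{\otimes N}$. Then $e_n(\ell)\to0$ for every fixed $\ell$.
\end{lemma}
We fix integers $\ell_n\to\infty$ with $\ell_n=O(\log n)$ and $e_n(\ell_n)\to0$. This choice depends only on $c$, $c_1$ and $c_2$.

\subsection{Proof of Theorem~\ref{thm:one}}
Fix a local alternative. By Lemma~\ref{lem:crit}, a DLSE $\widehat\beta_m$ computed from a block of size $m$ satisfies $\sqrt{\cD(\widehat\beta_m)}\le6\eta_m+m^{-1/2}$. Also
\[
\sqrt{\cD(\beta_n)}\le\TV(\nu_{\beta_n},\nu_0)\le\TV(P,P_n)+H(\nu_n,\nu_0)=O(n^{-1/2}).
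\]
Hence Lemma~\ref{lem:geom}(1) gives
\begin{equation}\label{eq:rates}
H(\mu_{\widehat\beta_m},\mu_0)=O_\PP(m^{-1/2}),\qquad H(\mu_{\beta_n},\mu_0)=O(n^{-1/2}).
\end{equation}
This contains the Hellinger bound of the first claim.

By Lemma~\ref{lem:carl} there is $M$ such that $\|\widehat\beta_n\|\le M$ with probability tending to one. For $\|\beta\|\le M$, the Cauchy--Schwarz inequality gives
\[
W_1(\mu_\beta,\mu_0)\le\int|z|\,d|\mu_\beta-\mu_0|(z)\le C\,H(\mu_\beta,\mu_0).
\]
For fixed $z$, consider the half-spaces $\{\beta^\top x>z\}$ if $z>0$, and $\{\beta^\top x\le z\}$ if $z<0$, with $\|\beta\|\le M$. They form a VC class with envelope $\one\{M\|x\|\ge|z|\}$. The maximal inequality in \cite[Theorem 2.14.1]{vdVW} yields
\[
\EE\sup_{\|\beta\|\le M}W_1(\mu_\beta^*,\mu_\beta)\le\frac{C}{\sqrt n}\int\PP(M\|X\|\ge|z|)^{1/2}dz=O(n^{-1/2}).
\]
The first claim follows from the triangle inequality.

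In the second claim, given the first halves of the samples, the output is i.i.d.\ from $\mu_{n,\widetilde\beta}$. By \eqref{eq:rates},
\[
H(\mu_{n,\widetilde\beta},\mu_n)\le2H(P_n,P)+H(\mu_{\widetilde\beta},\mu_{\beta_n})=O_\PP(n^{-1/2}).
\]
The total variation error is at most $\EE\min\{1,\sqrt NH(\mu_{n,\widetilde\beta},\mu_n)\}$, which tends to zero. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:two}}
\subsubsection{The first claim}
The space $S$ is finite-dimensional by Lemma~\ref{lem:geom}(4). It is nonzero by Lemma~\ref{lem:geom}(2), applied to $\beta=(1+t)\beta_0\notin\cB_0$ with $t\downarrow0$. Since $A$ is an injective contraction, $0<a\le1$. Taking $h\in S$ in \eqref{eq:cstar} gives $c^*\le a$. For $h=s+u$ with $s\in S$ and $u\perp S$, we have $\sqrt a\|s\|\le\|Ah\|+\|u\|$. Hence $a\|h\|^2\le2\|Ah\|^2+3\|u\|^2$, which gives $c^*\ge a/3$.

\subsubsection{The second claim}
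Let $0<c<\limsup N/n$. After passing to a subsequence and discarding outputs, we may assume $N=\lfloor cn\rfloor$. We must show that $c\le c^*$.

Say that a local alternative has \emph{score} $(g,h)$ if $g$ is its design perturbation and $\sqrt n\Phi(\mu_n)\to h$. The following pairs are scores, and so are their positive multiples:
\begin{itemize}
\item $(0,s)$ for $s\in T$, by Lemma~\ref{lem:geom}(3) with $\beta_n=\beta(n^{-1/2})$;
\item $(g,\Pi_\beta g)$ for $\beta\in\cB_0$ and bounded centred $g$, with $\beta_n=\beta$.
\end{itemize}
Let $\Lambda$ be the linear span of these pairs. We claim that
\begin{equation}\label{eq:info}
c\|h\|^2\le\|g\|_{L^2(P)}^2+\|Ah\|^2\qquad\text{for all }(g,h)\in\Lambda .
\end{equation}

Along an alternative with score $(g,h)$, we have $2\sqrt n(\sqrt{d\nu_n/d\nu_0}-1)\to Ah$ in $L^2(\nu_0)$. To see this, note that for bounded centred $h'$, convolution with the noise maps $(1+h'/\sqrt n)\mu_0$ to $(1+Ah'/\sqrt n)\nu_0$. Convolution contracts $H$, so we may let $h'\to h$.

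Write $(g,h)=\sum_ia_i(g_i,h_i)$ with pairs from the list, and fix $t>0$. Let $\PP_{n,i}$ be the law of the data, and $\QQ_{n,i}=\mu_n^{\otimes N}$ the target law, along an alternative with score $t(g_i,h_i)$. The index $0$ refers to $(P,\beta_0)$. Markov kernels contract the total variation norm $\|\cdot\|_1$ of signed measures, so regularity implies
\[
\Big\|\sum_ia_i(\QQ_{n,i}-\QQ_{n,0})\Big\|_1\le\Big\|\sum_ia_i(\PP_{n,i}-\PP_{n,0})\Big\|_1+o(1).
\]
By local asymptotic normality \cite[Lemma 25.14]{vdV}, the likelihood ratios on either side converge jointly in law to $\exp(t\xi_i-t^2\Var\xi_i/2)$, for a centred Gaussian vector $(\xi_i)$. Its covariances are $c\langle h_i,h_j\rangle$ on the left and $\langle g_i,g_j\rangle+\langle Ah_i,Ah_j\rangle$ on the right. The limits have mean one, so the likelihood ratios are uniformly integrable, and each side converges to
\[
\EE\Big|\sum_ia_i\big(e^{t\xi_i-t^2\Var\xi_i/2}-1\big)\Big| .
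\]
Divided by $t$, this tends to $(\frac2\pi\Var\sum_ia_i\xi_i)^{1/2}$ as $t\downarrow0$. This proves \eqref{eq:info}.

\emph{The identifiable case.} For bounded $u\in L_0^2(\mu_0)$ and $s\in S$, the pair $(u(\beta_0^\top\cdot),u+s)$ lies in $\Lambda$. Hence $c\|u+s\|^2\le\|u\|^2+\|A(u+s)\|^2$. By density this holds for all $u\in L_0^2(\mu_0)$. Taking $u\perp S$ gives $c\le c^*$.

\emph{The non-identifiable case.} Let $\beta\neq\beta'$ belong to $\cB_0$. By (A1), $\beta^\top X\neq\beta'^\top X$ with positive probability. After exchanging the two vectors if necessary, there is $z_0$ such that $E=\{x:\beta^\top x\le z_0<\beta'^\top x\}$ has $P(E)>0$. For $\omega>0$ put
\[
g_\omega(x)=\one_E(x)\cos(\omega\beta^\top x),\qquad h_\omega=\Pi_\beta g_\omega-\Pi_{\beta'}g_\omega .
\]
Centring $g_\omega$ does not change $h_\omega$, so $(0,h_\omega)\in\Lambda$.

For $z\le z_0$ we have $h_\omega(z)=\cos(\omega z)\Pi_\beta\one_E(z)$. The Riemann--Lebesgue lemma gives $\liminf_{\omega\to\infty}\|h_\omega\|>0$. Since $\beta^\top X$ has a density, the same lemma gives, for every $u\in L^1(\mu_0)$,
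\[
\int uh_\omega\,d\mu_0=\EE\big[(u(\beta^\top X)-u(\beta'^\top X))\one_E(X)\cos(\omega\beta^\top X)\big]\to0 .
\]
Taking $u=f_\epsilon(y-\cdot)$ shows that $Ah_\omega\to0$ pointwise. As $|h_\omega|\le2$, we get $\|Ah_\omega\|\to0$. This contradicts \eqref{eq:info} for every $c>0$, so $N/n\to0$.

\subsubsection{The third claim}
Fix $(P,\beta_0)$ with $c^*\ge c'$, and a local alternative. Then $\cB_0=\{\beta_0\}$ and $\dim S<\infty$.

\emph{(a) The functions chosen in Step 1.} The entries of $\phi^{(k)}$ and their pairwise products are monotone with values in $[0,1]$. Their integrals against $\mu_\beta^*-\mu_\beta$ are therefore bounded by $\eta_{n_1}$, uniformly in $\beta$. The same holds for $b^{(k)}$ and the responses. Together with \eqref{eq:rates} for $\check\beta$, and since $r^2=n_1^{-1/2}$, this gives
\begin{multline}\label{eq:emp}
\|\Cov_{\mu_0}\phi-I\|+\|\Cov_{\nu_0}b-\Psi\|\\
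+\sup_\beta\Big\|\int\phi\,d(\mu_\beta^*-\mu^*_{\check\beta})-\int\phi\,d(\mu_\beta-\mu_0)\Big\|=O_\PP(\ell_n^2r^2).
\end{multline}
For each fixed $k$, the matrix $\Cov_{\mu_0}\phi^{(k)}$ is invertible. Indeed, suppose $\sum_jx_jF^\epsilon(y_j-z)$ is $\mu_0$-almost surely constant. It is then constant on $\RR$, because $f_0>0$. Differentiating and taking Fourier transforms gives $\sum_jx_je^{ity_j}=0$ near $t=0$, so $x=0$. Hence the index $k$ of Step 1 tends to infinity in probability.

Define $L:L^2(\mu_0)\to\RR^k$ by $Lh=\int(\phi-\int\phi\,d\mu_0)h\,d\mu_0$. By \eqref{eq:Phi}, every law $\mu$ with a density satisfies
\begin{equation}\label{eq:lin}
\int\phi\,d(\mu-\mu_0)=L\Phi(\mu)+O\big(\ell_n\|\Phi(\mu)\|^2\big).
\end{equation}
We have $LL^*=\Cov_{\mu_0}\phi=I+o_\PP(1)$. So $L^*L$ is within $o_\PP(1)$ of the orthogonal projection on the span of the centred entries of $\phi^{(k)}$. These spans increase to a dense subspace of $L_0^2(\mu_0)$: a function $h$ orthogonal to all of them has $\int_{-\infty}^{y_j}Ah\,d\nu_0=0$ for all $j$, and $A$ is injective. Consequently
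\begin{equation}\label{eq:dense}
\sup_{s\in S,\ \|s\|\le1}\|L^*Ls-s\|=o_\PP(1).
\end{equation}

\emph{(b) An unbiased feasible matrix.} Fix $c_3\in(c_2,c')$. Let $\mathsf P_S$ be the orthogonal projection on $S$. Let $\mathsf P_m$ be the orthogonal projection of $L_0^2(\nu_0)$ on the span of the centred entries of $b^{(m)}$, so that $\mathsf P_m\to I$ strongly. On $L_0^2(\mu_0)$, put
\[
Q_m=I-\mathsf P_S+A^*\mathsf P_mA .
\]
We claim that $Q_m\succeq c_3I$ for some $m$. If not, there are unit vectors $h_m$ with $\langle Q_mh_m,h_m\rangle<c_3$, and along a subsequence they converge weakly to some $h$. Then $\mathsf P_Sh_m\to\mathsf P_Sh$ in norm and $\mathsf P_mAh_m\to Ah$ weakly. Thus
\[
c_3\ge1-\|\mathsf P_Sh\|^2+\|Ah\|^2\ge1-\|h\|^2+c^*\|h\|^2\ge c^*,
\]
a contradiction. Fix such an $m$ and put $K=\mathsf P_mAQ_m^{-1}$. For all $h\in L_0^2(\mu_0)$,
\begin{equation}\label{eq:gls}
\begin{gathered}
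h-A^*Kh=(I-\mathsf P_S)Q_m^{-1}h\perp S,\\
\|h-A^*Kh\|^2+\|Kh\|^2=\langle Q_m^{-1}h,h\rangle\le\|h\|^2/c_3 .
\end{gathered}
\end{equation}
On the event $k\ge m$, there is a matrix $B_0$ with $KL^*x=x^\top B_0(b-\int b\,d\nu_0)$ for all $x\in\RR^k$. Since $\EE b(z+\epsilon)=\phi(z)$, we have $A^*KL^*x=L^*B_0^\top x$. Taking $h=L^*x$ in \eqref{eq:gls} shows that $(I-B_0)Ls=0$ for all $s\in S$, and that
\[
(I-B_0)LL^*(I-B_0)^\top+B_0(\Cov_{\nu_0}b)B_0^\top\preceq LL^*/c_3 .
\]
By \eqref{eq:emp}, it follows that $\|B_0\|=O_\PP(1)$ and that $B_0$ satisfies \eqref{eq:V} with probability tending to one.

\emph{(c) The selected matrix is asymptotically unbiased.} By Lemmas~\ref{lem:crit} and~\ref{lem:geom}, with probability tending to one, all $\beta$ with $\DD_{n_1}(\beta)<r^2$ satisfy $\|\Phi_\beta\|\le Cr$ and $\dist(\Phi_\beta,S)=o(r)$, uniformly. By \eqref{eq:emp} and \eqref{eq:lin}, uniformly over these $\beta$,
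\begin{equation}\label{eq:sec}
\frac1r\int\phi\,d(\mu_\beta^*-\mu^*_{\check\beta})=L\Phi_\beta/r+o_\PP(1).
\end{equation}
Hence $\bias(B_0)=o_\PP(1)$, and so $\bias(B)=o_\PP(1)$. Also, $\|B\|$ is bounded by \eqref{eq:V}.

Let $s\in T$ have norm one, and take $\beta(r)$ from Lemma~\ref{lem:geom}(3). By Lemma~\ref{lem:crit}, $\sqrt{\DD_{n_1}(\beta(r))}\le r/2+o_\PP(r)$. So $\beta(r)$ takes part in the supremum defining $\bias(B)$, and \eqref{eq:sec} gives $(I-B)Ls=o_\PP(1)$. The space $S$ has a finite basis of such vectors. With \eqref{eq:dense} we conclude that
\begin{equation}\label{eq:unb}
\sup_{s\in S,\ \|s\|\le1}\|L^*BLs-s\|=o_\PP(1).
\end{equation}

\emph{(d) Conclusion.} Condition on blocks 1 and 2. The $W_i$ are then i.i.d.\ from $\mu'=\mu_{n,\widetilde\beta}$, and the target is $\mu_n=\mu_{n,\beta_n}$. By \eqref{eq:rates}, both are within $O_\PP(n^{-1/2})$ of $\mu_0$ in Hellinger distance. By Lemma~\ref{lem:carl} and identifiability, $\beta_n\to\beta_0$ and $\widetilde\beta\to\beta_0$ in probability. The term $\Pi_{\beta_0}g$ of Lemma~\ref{lem:smooth}(2) is therefore the same for both laws, and it cancels:
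\[
\sqrt n\big(\Phi(\mu')-\Phi(\mu_n)\big)=\sqrt n\big(\Phi_{\widetilde\beta}-\Phi_{\beta_n}\big)+o_\PP(1)=s_n+o_\PP(1).
\]
Here $s_n\in S$ and $\|s_n\|=O_\PP(1)$, by Lemma~\ref{lem:geom}(2).

Since $\int b\,d\nu_n=\int\phi\,d\mu_n$, the vector $v$ in \eqref{eq:tilt}, with $\nu=\nu_n$, satisfies $\sqrt nv=Ls_n+o_\PP(1)$ by \eqref{eq:lin}. In view of \eqref{eq:emp} and $\ell_n^2r^2=o(n^{-1/5})$, the tuple $(\phi,b,B,\Psi,\mu',\nu_n)$ is an input of level $\ell_n$ with probability tending to one. On that event the conditional law of the output is within $e_n(\ell_n)$ of $\mu''^{\otimes N}$.

The function $1-d\mu''/d\mu'$ is $O_\PP(\ell_n/\sqrt n)$ in sup-norm, and it differs from $L^*Bv$ by a constant of order $O_\PP(\ell_n/n)$. Expanding the square root gives $\Phi(\mu'')-\Phi(\mu')=-L^*Bv+O_\PP(\ell_n^2/n)$ in $L^2(\mu_0)$. By \eqref{eq:unb},
\[
2\sqrt n\,H(\mu'',\mu_n)=\|s_n-L^*BLs_n\|+o_\PP(1)=o_\PP(1).
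\]
The conditional law of the output is thus within $o_\PP(1)$ of $\mu_n^{\otimes N}$ in total variation. Taking expectations completes the proof. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop}}
Let $p_0(x)$ be the density proportional to $\exp(-\frac12(1+\|x\|^2)^{\gamma/2})$, with $\gamma=1$ for the first claim. We take
\[
p(x)=p_0(x)+\varepsilon\,w(x_1)\psi(x_2),
\]
where $\int\psi=0$, $|w(x_1)\psi(x_2)|\le Cp_0(x)$, and $\varepsilon=1/(2C)$. The Fourier transform $\widehat w$ will be positive, even and decreasing on $[0,\infty)$.

Let $\beta(\vartheta)=(\sqrt{1-\vartheta^2},\vartheta)^\top$. Since $p_0$ is radial, $\mu_{\beta(\vartheta)}-\mu_0$ has Fourier transform $\varepsilon\widehat w(t\sqrt{1-\vartheta^2})\widehat\psi(t\vartheta)$. Fix $t_0>0$ with $\widehat\psi(t_0)\ne0$, and put $\psi_\vartheta=\vartheta^{-1}\psi(\cdot/\vartheta)$. Then
\begin{equation}\label{eq:two}
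\TV(\mu_{\beta(\vartheta)},\mu_0)\gtrsim\widehat w(t_0/\vartheta),\qquad
\TV(\nu_{\beta(\vartheta)},\nu_0)\lesssim\|\psi_\vartheta*f_\epsilon\|_1 .
\end{equation}
It suffices to find $\vartheta_n$ for which the second bound is $O(n^{-2})$, while $n^\kappa\widehat w(t_0/\vartheta_n)^2\to\infty$. Then $(P,\beta(\vartheta_n))$ is a local alternative whose data law is within $o(1)$ of that of $(P,\beta_0)$. The two target laws are at total variation distance $1-o(1)$, so no generator can match both.

For the first claim, take $\widehat w(t)=(1+t^2)^{-q-1}$. Then $w\in C^q$ and $w(x)\lesssim(1+|x|)^qe^{-|x|}$. Let $\psi$ be the $k$th derivative of a nonzero function in $C_c^\infty(\RR)$. Moving the derivatives onto $f_\epsilon$ gives $\|\psi_\vartheta*f_\epsilon\|_1\lesssim\vartheta^k$. The choice $\vartheta_n=n^{-2/k}$ works if $k>8(q+1)/\kappa$.

For the second claim, take $w=1/\cosh$, so that $\widehat w(t)=\pi/\cosh(\pi t/2)$. Let $\widehat\psi$ be a nonzero real even function, supported in $1\le|t|\le2$, in a Gevrey class of order strictly between $1$ and $1/\gamma$. Every derivative of $\psi$ is then $O(e^{-|x|^\gamma})$. Hence every derivative of $p$ is bounded by a multiple of $p$, and both covariates are smooth. The inequality $\|u\|_1\lesssim\|\widehat u\|_2+\|\widehat u'\|_2$ gives $\|\psi_\vartheta*f_\epsilon\|_1\lesssim e^{-1/(4\vartheta^2)}$. The choice $\vartheta_n=(8\log n)^{-1/2}$ works for every $\kappa$, since $\widehat w(t_0/\vartheta_n)\ge e^{-C\sqrt{\log n}}$. \hfill$\Box$

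\subsection{Proof of the lemmas}
\subsubsection{Proof of Lemma~\ref{lem:crit}}
Put $\Gamma=G_\beta-G_0$. Since $F^\epsilon(y-\cdot)$ is monotone with values in $[0,1]$, the quantities $\sqrt{\DD_n(\beta)}$ and $\|\Gamma\|_{L^2(F_n^Y)}$ differ by at most $\eta_n$. The second inequality follows from $|\Gamma|\le H(\mu_\beta,\mu_0)$.

The function $\Gamma$ is absolutely continuous and vanishes at $\pm\infty$, so $\int|\Gamma|\,d\Gamma=0$. Integration by parts gives
\[
\Big|\int\Gamma^2\,d(F_n^Y-G_0)\Big|\le2\eta_n\int|\Gamma|\,d(G_\beta+G_0)=4\eta_n\int|\Gamma|\,dG_0\le4\eta_n\sqrt{\cD(\beta)} .
\]
Thus $\cD(\beta)\le(\sqrt{\DD_n(\beta)}+\eta_n)^2+4\eta_n\sqrt{\cD(\beta)}$, which implies the first inequality.

The last assertion follows from the distribution-free bound for the empirical process over half-spaces, and from $\TV(P_n,P)+\TV(\nu_n,\nu_0)=O(n^{-1/2})$. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:carl}}
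By (A1), $\mu_0$ satisfies Carleman's condition. It is therefore determined by its moments, and polynomials are dense in $L^2(\mu_0)$ \citep{Sch}. If $Ah=0$, the convolution of $h\mu_0$ with the noise law vanishes. The Fourier transform of $h\mu_0$ then vanishes near the origin, so $h$ is orthogonal to all polynomials and $h=0$.

Since $G_\beta$ is monotone and $G_0$ is continuous, integrating on one side of a point where $|G_\beta-G_0|$ is maximal gives $\cD(\beta)\ge\|G_\beta-G_0\|_\infty^3/3$. Thus $\cD(\beta_l)\to0$ implies that $\nu_{\beta_l}\to\nu_0$ weakly, and the variables $\beta_l^\top X$ are tight. If $(\beta_l)$ were unbounded, a limit direction $e$ would satisfy $e^\top X=0$ almost surely, contrary to (A1). A limit point $\beta$ has $\nu_\beta=\nu_0$. Then $\mu_\beta$ and $\mu_0$ have the same characteristic function near the origin, hence the same moments, and $\beta\in\cB_0$. \hfill$\Box$

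\subsubsection{Proof of Lemma~\ref{lem:smooth}}
Let $X^{(j)}$ be smooth and $\beta_j\ne0$. Then $\mu_\beta$ has the positive density
\[
f_\beta(z)=\EE\big[|\beta_j|^{-1}p(v\mid X^{(-j)})\big],\qquad v=(z-\beta_{-j}^\top X^{(-j)})/\beta_j .
\]
Any derivative of the integrand in $(\beta,z)$ is a finite sum of terms $M(v,X^{(-j)})\,\partial_v^kp(v\mid X^{(-j)})$, with $M$ a monomial and with coefficients that are locally bounded in $\beta$. The supremum over $v$ of such a term is at most the sum of its $L^1(dv)$ norm and that of its $v$-derivative. This sum has finite expectation, because $X$ and the scores have all moments. So we may differentiate under the expectation, and all $z$-derivatives of $f_\beta$ are bounded.

It follows that $\partial_\beta^\alpha f_\beta/f_\beta$ is the conditional expectation, given $\beta^\top X$, of a polynomial in $X$ and the $\sigma_k(X)$ with locally bounded coefficients. By Jensen's inequality, all its moments under $\mu_\beta$ are locally bounded. Each derivative $\partial_\beta^\alpha\sqrt{f_\beta}$ is $\sqrt{f_\beta}$ times a polynomial in these ratios, so it is locally bounded in $L^2(\RR)$. Taylor's formula with integral remainder now shows that $\beta\mapsto\sqrt{f_\beta}$ is $C^\infty$ into $L^2(\RR)$. This proves the first claim.

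The density of $\mu_{n,\beta}$ is $f_\beta(1+\Pi_\beta g/\sqrt n)$, and $|\Pi_\beta g|\le\|g\|_\infty$. Hence
\[
\sqrt n\big(\Phi(\mu_{n,\beta})-\Phi_\beta\big)=(1+\Phi_\beta/2)\big(\Pi_\beta g+O(n^{-1/2})\big),
\]
with a uniform remainder. The function $f_\beta\Pi_\beta g$ is the density of the image of $gP$ under $x\mapsto\beta^\top x$. It depends continuously on $\beta$ in $L^1(\RR)$, as one sees by conditioning on $X^{(-j)}$ and using the continuity of translations and dilations in $L^1$. Since also $f_\beta\to f_0$ in $L^1$, we obtain $\Pi_\beta g\to\Pi_{\beta_0}g$ in $L^1(\mu_0)$, and by boundedness in $L^2(\mu_0)$. As $\Phi_\beta\to0$, the second claim follows. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:geom}}
We use Hironaka's theorem in the following form \cite[Corollary 4.9]{BM}. If $F\not\equiv0$ is real analytic on $\RR^d$, there are a real analytic manifold $\mathcal M$ and a proper surjective analytic map $\pi:\mathcal M\to\RR^d$ such that every point of $\mathcal M$ is the origin of a chart in which $F\circ\pi$ is a monomial times a nowhere vanishing analytic function.

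\emph{Moments.} The functions $\Delta_j(\beta)=\EE(\beta^\top X)^j-\EE(\beta_0^\top X)^j$, $j\ge0$, are polynomials in $\beta$. By the Hilbert basis theorem, they all lie in the ideal generated by $\Delta_1,\dots,\Delta_{j_0}$, for some $j_0\ge2$. Put $\rho=(\sum_{j\le j_0}\Delta_j^2)^{1/2}$. Then $|\Delta_j|\le C_j\rho$ on bounded sets, and $\{\rho=0\}=\cB_0$ because $\mu_0$ is determined by its moments.

By \eqref{eq:Phi}, $\Delta_j(\beta)-\langle z^j,\Phi_\beta\rangle=\int z^j(\sqrt{f_\beta}-\sqrt{f_0})^2dz$. H\"older's inequality and the boundedness of the moments of order $4j$ give, on bounded subsets of $\cR$,
\begin{equation}\label{eq:mom}
\Delta_j(\beta)=\langle z^j,\Phi_\beta\rangle+O(\|\Phi_\beta\|^{3/2}).
\end{equation}
In particular, $\rho(\beta)\le C\|\Phi_\beta\|$ there.

\emph{Monomial form.} Apply Hironaka's theorem to $F=\rho^2$. Around a point of $\pi^{-1}(\cB_0)$, take a small coordinate cube whose image is a bounded subset of $\cR$. Since $F\ge0$, the monomial is a square. So on this cube $\rho(\pi(u))\asymp|u^\alpha|$ for a multi-index $\alpha\ne0$. We claim that
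\begin{equation}\label{eq:mono}
\Phi_{\pi(u)}=u^\alpha\chi(u),
\end{equation}
where $\chi$ is a smooth map into $L^2(\mu_0)$ whose norm is bounded away from zero.

Fix $i$ with $\alpha_i\ge1$ and a point $u$ with $u_i=0$. Then $\pi(u)\in\cB_0$. By Lemma~\ref{lem:smooth}, the curve $t\mapsto\Phi_{\pi(u+te_i)}$ is smooth, and it vanishes at $t=0$. Suppose that it equals $t^mh+o(t^m)$ with $h\ne0$ and $1\le m<\alpha_i$. Along the curve, $\Delta_j=O(t^{\alpha_i})$ for every $j$. So \eqref{eq:mom} gives $\langle z^j,h\rangle=0$ for all $j\ge0$, which contradicts the density of polynomials.

Hence all $u_i$-derivatives of $\Phi_{\pi(u)}$ of order less than $\alpha_i$ vanish on $\{u_i=0\}$. By Taylor's formula, $\Phi_{\pi(u)}$ is $u_i^{\alpha_i}$ times a smooth map. By continuity the quotient keeps the same vanishing property in the other coordinates, so we can divide successively and obtain \eqref{eq:mono}. The bound $\rho\le C\|\Phi\|$ gives a lower bound on $\|\chi\|$ where $u^\alpha\neq0$, and hence everywhere.

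\emph{The second claim.} Let $\cD(\beta_l)\to0$ with $\beta_l\notin\cB_0$. By Lemma~\ref{lem:carl} and the properness of $\pi$, along a subsequence we have $\beta_l=\pi(u_l)$ with $u_l\to u_*\in\pi^{-1}(\cB_0)$. By \eqref{eq:mono}, along a further subsequence
\begin{equation}\label{eq:comp}
\Phi_{\beta_l}/\|\Phi_{\beta_l}\|\to\pm\chi(u_*)/\|\chi(u_*)\|\in T .
\end{equation}
Since the sequence was arbitrary, the claim follows.

\emph{The third and fourth claims.} The same lifting shows that a nonzero element $s=\lim\Phi_{\beta_l}/t_l$ of $T$ equals $\lambda\chi(u_*)$, with $\lambda=\lim u_l^\alpha/t_l\ne0$, in any of our charts that contains $u_*$. Use a chart centred at $u_*$, and fix $l$ such that $u_l^\alpha$ has the sign of $\lambda$. For small $t>0$ there is a point $u(t)$ on the segment from $0$ to $u_l$ with $u(t)^\alpha=\lambda t$, and $u(t)\to0$. Then $\beta(t)=\pi(u(t))$ proves the third claim. For $s=0$, take $\beta(t)=\beta_0$.

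If $\cB_0$ is finite, cover the compact set $\pi^{-1}(\cB_0)$ by finitely many charts, and let $m$ be the largest degree of their monomials. Differentiate \eqref{eq:mono} $\alpha_i$ times in each coordinate that vanishes at $u_*$. The value at $u_*$ is a nonzero multiple of $\chi(u_*)$. By the chain rule, $\chi(u_*)$ lies in the span of the partial derivatives of $\beta\mapsto\Phi_\beta$ of order at most $m$ at the points of $\cB_0$. This span is finite-dimensional.

\emph{The first claim.} Suppose that $\sqrt{\cD(\beta_l)}/H(\mu_{\beta_l},\mu_0)\to0$. Then $\cD(\beta_l)\to0$, because $H$ is bounded. Put $t_l=\|\Phi_{\beta_l}\|$. By \eqref{eq:comp} we may assume that $t_l\to0$ and $\Phi_{\beta_l}/t_l\to s$ with $\|s\|=1$. By \eqref{eq:Phi}, $(f_{\beta_l}-f_0)/t_l\to sf_0$ in $L^1$. Therefore, uniformly in $y$,
\[
\frac{G_{\beta_l}(y)-G_0(y)}{t_l}\to\int_{-\infty}^yAs\,d\nu_0 .
\]
Since $\cD(\beta_l)/t_l^2\to0$, the limit vanishes $\nu_0$-almost everywhere. It is continuous and $\nu_0$ has a positive density, so it vanishes everywhere. Thus $As=0$, which contradicts the injectivity of $A$. \hfill$\Box$

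\subsubsection{Proof of Lemma~\ref{lem:resample}}
Take any sequence of inputs of level $\ell$. It suffices to show that the error tends to zero along a further subsequence of every subsequence. So we may assume that $k$ is constant, that $B$ and $\Psi$ converge, and that $-\sqrt NBv\to m$. Subtracting the same vector from $\phi$ and $b$ does not change the procedure, so we also assume that $\int\phi\,d\mu'=0$.

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. Put $\xi_J=\sqrt N\bar\phi_J$, $\alpha=\sqrt N\bar\phi$ and $\tau=\sqrt N\theta$. The weights of Step 3 are proportional to
\[
w_J=\frac{\varphi_\delta(\xi_J-\tau)}{\varphi_{1-c_1}(\xi_J-\alpha)} .
\]
Let $\bar w$ be their average over all tuples, and write $\xi$ and $w$ for the values at $J=(1,\dots,N)$. By exchangeability of the $W_i$, the output has density
\[
q_n=\EE[w/\bar w\mid W_1,\dots,W_N]
\]
with respect to $\mu'^{\otimes N}$.

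By the central limit theorem, $(\xi,\alpha,\tau)$ converges in law to a Gaussian vector $(\xi_\infty,\alpha_\infty,\tau_\infty)$. In this limit $\xi_\infty\sim\mathcal N(0,I)$, and $\xi_\infty-\alpha_\infty\sim\mathcal N(0,(1-c_1)I)$ is independent of $(\alpha_\infty,\tau_\infty)$. The vector $\tau_\infty$ has mean $m$ and covariance
\[
c_1V(B)+c_1(I/c_2-V(B))=(1-\delta)I .
\]
Let $w_\infty$ be the corresponding weight. For bounded measurable $F$, integrating out $\xi_\infty-\alpha_\infty$ gives
\[
\EE[F(\xi_\infty)w_\infty]=\EE\int F(x)\varphi_\delta(x-\tau_\infty)\,dx=\int F(x)\varphi_1(x-m)\,dx .
\]
Hence $\EE[w_\infty\mid\xi_\infty]=q(\xi_\infty)$, where $q(x)=\exp(m^\top x-\|m\|^2/2)$.

Next, $\bar w\to1$ in probability. Indeed, $\phi$ is bounded and its empirical covariance tends to $I$. By the central limit theorem for sampling without replacement \citep{Hajek}, the conditional law of $\xi_J-\alpha$ for a uniformly random $J$ converges weakly, in probability, to $\mathcal N(0,(1-c_1)I)$. Because $\delta<1-c_1$, the functions $x\mapsto\varphi_\delta(x+\alpha-\tau)/\varphi_{1-c_1}(x)$ are bounded and Lipschitz, uniformly for bounded $\alpha-\tau$. Each of them integrates to one against the limit law.

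For fixed $M$ we therefore have
\[
q_n\ge\EE[\min(w,M)\mid W_1,\dots,W_N]-o_\PP(1).
\]
The pair $(\alpha,\tau)$ is a linear function of $\xi$, with convergent coefficients, plus a vector that is independent of $W_1,\dots,W_N$ and converges in law. The conditional expectation above is thus $q^{(M)}(\xi)+o_\PP(1)$, where
\[
q^{(M)}(x)=\EE[\min(w_\infty,M)\mid\xi_\infty=x]
\]
is continuous. Since $q^{(M)}\uparrow q$ almost everywhere, we obtain $(q(\xi)-q_n)_+\to0$ in probability.

Finally, let $q_n''=\prod_{i\le N}(1-(Bv)^\top\phi(W_i))$ be the density of $\mu''^{\otimes N}$. It has a bounded second moment, and expanding its logarithm gives $q_n''=q(\xi)+o_\PP(1)$. The total variation distance in question equals $\EE(q_n''-q_n)_+$, and so it tends to zero. \hfill$\Box$

\end{document}
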